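\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Uv}{\mathbf{U}}
\newcommand{\Vv}{\mathbf{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\muvec}{\boldsymbol{\mu}}
\newcommand{\sigmat}{\boldsymbol{\Sigma}}
\newcommand{\eps}{\varepsilon}

\title{On a short proof of perfect classification by\\ high-dimensional nearest neighbor classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the dimension is large and the sample is small, a difference in scale between two classes can defeat the nearest neighbor classifier. Ghosh, Ghoshal, Banerjee and Ghosh (2024) gave conditions under which this classifier and four of its modifications become perfect as the dimension grows, with a separate limit computation for each of the five. In this article, we derive all three of their theorems from one deterministic comparison and one variance bound. Any two classes determine two gaps, obtained by subtracting either within-class distance from the between-class distance. The usual classifier succeeds if the minimum of these gaps is positive, the scale-adjusted classifiers if their mean is positive, and the classifiers based on minimum distances if their maximum is positive. The theorems on the last group then follow because a maximum is at least a mean. The proof takes about a page, covers any number of classes, and uses no theory of energy distances.
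\end{abstract}

\section{Introduction}

A supervised classifier predicts the class of a new observation from a sample whose classes are known. The $k$-nearest neighbor ($k$-NN) classifier \citep[see, e.g.,][]{cover} does this by a vote among the $k$ closest members of that sample. In high-dimension, low-sample-size (HDLSS) situations, pairwise distances become nearly deterministic, and \citet{hall} showed that the closest members may then belong systematically to a wrong class. \citet{chan} corrected for this by a scale adjustment of the squared distances (the CH classifier). \citet{ghosh} applied the adjustment to the distances themselves (the MCH classifier). Building on the distance-based features of \citet{dutta}, they also proposed to run the $1$-NN classifier on the vector of minimum $\ell_2$ or $\ell_1$ distances to the classes (the MDist and MDist1 classifiers).

To see what these methods have in common, let us revisit the first three examples of \citet{ghosh}.

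\medskip
\noindent\textbf{Examples 1--3:} \textit{The classes are $N(\mathbf{0}_d,\mathbf{I}_d)$ and $N(\mu\mathbf{1}_d,\sigma^2\mathbf{I}_d)$, with $(\mu,\sigma)=(1,1)$, $(1,2)$ and $(0,2)$, respectively.}
\medskip

Per coordinate, the expected squared distance is $a_{11}=2$ within the first class, $a_{22}=2\sigma^2$ within the second, and $a_{12}=1+\mu^2+\sigma^2$ between them. We call $g_{12}=a_{12}-a_{11}$ and $g_{21}=a_{12}-a_{22}$ the two \emph{gaps}. Their values are as follows.
\begin{center}
\begin{tabular}{|l|cc|ccc|}\hline
 & $g_{12}$ & $g_{21}$ & minimum & mean & maximum\\ \hline
Example 1 (location) & $1$ & $1$ & $1$ & $1$ & $1$\\
Example 2 (location-scale) & $4$ & $-2$ & $-2$ & $1$ & $4$\\
Example 3 (scale) & $3$ & $-3$ & $-3$ & $0$ & $3$\\ \hline
\end{tabular}
\end{center}
For large $d$, \citet{ghosh} found that the $1$-NN classifier works only in Example 1, the CH classifier in Examples 1 and 2, and the MDist classifier in all three. This is exactly the pattern of positive entries in the last three columns. Lemma 1 in the Appendix explains the pattern for an arbitrary dissimilarity and any number of classes. Once it is available, each theorem reduces to checking a sign.

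The proofs in \citet{ghosh} are already elementary, so we should say where the saving lies. They compute limits five times, once for each classifier. For MDist and again for MDist1, they find the limiting feature vectors of the training and the test observations and check that these are distinct. This is written out for two classes, and for MDist1 it invokes a further lemma based on an integral formula of \citet{baringhaus}. Here, one comparison without limits or probability replaces the five computations, and the theorems on MDist and MDist1 need no calculation of their own. The integral formula is not used, and neither the multi-class case nor the concentration of $\ell_1$ distances is left to analogy. The variance bound behind distance concentration is the standard one, used by those authors too, and we prove it in full.

Several other ingredients also have precedents. The calculation for the usual classifier goes back to \citet{hall}. \citet{biswas} based a two-sample test on the two gaps. \citet{raychoudhury} designed three classifiers whose limiting discriminants amount to the mean, the sum of squares and the maximum of the gaps of an angular distance, and \citet{mo} used the same within-class and between-class pattern to motivate class-wise distance profiles. The work closest to ours is \citet{roy}. For a different pair of classifiers, they treated many dissimilarities at once, identified the mean gap as the margin of a scale-adjusted rule, used concavity to determine its sign, and deduced from it the separation condition for a nearest neighbor rule. Our contribution is to show that the minimum, the mean and the maximum govern the five classifiers above, and to obtain a single short proof from this.

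Section 2 states the result for the NN, CH and MCH classifiers, and Section 3 states those for MDist and MDist1. The theorems are due to \citet{ghosh}, and we keep their numbering. Section 4 contains some concluding remarks. The complete proof is in the Appendix.

\section{Usual and scale-adjusted nearest neighbor classifiers}

Let $F_1,\ldots,F_J$ be distributions on $\mathbb{R}^d$, and let $\cX_j$ be a training sample of size $n_j\ge 2$ from $F_j$. The $n=n_1+\cdots+n_J$ training observations and the test case $\Z$ are independent. We let $d\to\infty$ with $J$ and the $n_j$ fixed. A classifier is called \emph{perfect} if, for each $j$, the probability that it misclassifies $\Z\sim F_j$ tends to $0$. Its overall misclassification probability then tends to $0$ for any priors.

For $p=1,2$, put
\[
\delta_p(\mathbf{x},\mathbf{y})=\frac1d\sum_{q=1}^d|x_q-y_q|^p .
\]
Thus $\delta_1$, $\sqrt{\delta_2}$ and $\delta_2$ are the $\ell_1$, Euclidean and squared Euclidean distances, up to factors that affect none of the classifiers. Given a dissimilarity $\delta$, let $w_i$ be its average over the $\binom{n_i}{2}$ pairs in $\cX_i$, and give each $\X\in\cX_i$ the scores
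\[
S_1(\X)=\delta(\Z,\X),\qquad S_2(\X)=\delta(\Z,\X)-\tfrac12 w_i .
\]
The $k$-NN classifier returns a most frequent class among the $k$ observations with the smallest $S_1$, where $\delta=\delta_2$. The CH and MCH classifiers return the class of the observation with the smallest $S_2$, where $\delta=\delta_2$ and $\delta=\sqrt{\delta_2}$, respectively. Ties may be broken in any way.

In the assumptions below, $\X\sim F_j$ and $\Y\sim F_i$ are independent, $j$ and $i$ range over $1,\ldots,J$ and may be equal, and $\muvec_j$ and $\sigmat_j$ denote the mean and the dispersion matrix of $F_j$. A correlation with a constant variable is read as $0$.
\begin{enumerate}
\item[(A1)] $EX_q^4$ is bounded uniformly in $q$ and $d$.
\item[(A2)] $\sum_{r\ne s}\big|\mathrm{Corr}\big((X_r-Y_r)^2,(X_s-Y_s)^2\big)\big|=o(d^2)$.
\item[(A3)] The finite limits $\sigma_j^2=\lim \mathrm{trace}(\sigmat_j)/d$ and $\nu_{ji}^2=\lim\|\muvec_j-\muvec_i\|^2/d$ exist.
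\end{enumerate}

\begin{theorem}
Assume (A1)--(A3), and let $k\le\min_j n_j$.
\begin{enumerate}
\item[(a)] The $k$-NN classifier is perfect if $\nu_{ji}^2>|\sigma_j^2-\sigma_i^2|$ for all $j\ne i$. If instead $\nu_{ji}^2<|\sigma_j^2-\sigma_i^2|$ for some pair, then there is a class whose test cases it misclassifies with probability tending to $1$.
\item[(b)] The CH classifier is perfect if $\nu_{ji}^2>0$ for all $j\ne i$.
\item[(c)] The MCH classifier is perfect if every pair $j\ne i$ has $\nu_{ji}^2>0$ or $\sigma_j^2\ne\sigma_i^2$.
\end{enumerate}
\end{theorem}

For $\delta_2$, the two limiting gaps are $\nu_{ji}^2\pm(\sigma_j^2-\sigma_i^2)$. So the three conditions for perfect classification say, in turn, that their minimum, their mean and their maximum are positive. The MCH classifier succeeds under the last and weakest condition because the square root is strictly concave. This turns a difference in scale into a positive mean gap for $\sqrt{\delta_2}$.

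\section{Nearest neighbor classifiers based on minimum distances}

For a training or test observation $\Uv$, define the feature vector $f(\Uv)=(f_1(\Uv),\ldots,f_J(\Uv))$ by
\[
f_l(\Uv)=\min\{\delta(\Uv,\Vv):\Vv\in\cX_l\setminus\{\Uv\}\}.
\]
Observations are distinguished by their indices, so only $\Uv$ itself is left out, and the minimum exists because $n_l\ge2$. Give each training observation $\X$ the score
\[
S_3(\X)=\|f(\Z)-f(\X)\|,
\]
where the norm is Euclidean. The MDist and MDist1 classifiers return the class of the observation with the smallest $S_3$, where $\delta=\sqrt{\delta_2}$ and $\delta=\delta_1$, respectively.

\begin{theorem}
Under (A1)--(A3), the MDist classifier is perfect if every pair $j\ne i$ has $\nu_{ji}^2>0$ or $\sigma_j^2\ne\sigma_i^2$.
\end{theorem}

For the $\ell_1$ distance, the assumptions take the following form, with $\X$ and $\Y$ as in Section 2.
\begin{enumerate}
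\item[(A1$^\circ$)] $EX_q^2$ is bounded uniformly in $q$ and $d$.
\item[(A2$^\circ$)] $\sum_{r\ne s}\big|\mathrm{Corr}\big(|X_r-Y_r|,|X_s-Y_s|\big)\big|=o(d^2)$.
\item[(A3$^\circ$)] The finite limit $\tau_{ji}=\lim E\,\delta_1(\X,\Y)$ exists.
\end{enumerate}
With $\X'$ and $\Y'$ denoting independent copies, the limiting average coordinate-wise energy distance is
\[
\mathcal{E}_{ji}=\lim_{d\to\infty}\frac1d\sum_{q=1}^d\big(2E|X_q-Y_q|-E|X_q-X_q'|-E|Y_q-Y_q'|\big)=2\tau_{ji}-\tau_{jj}-\tau_{ii}.
\]

\begin{theorem}
Under (A1$^\circ$)--(A3$^\circ$), the MDist1 classifier is perfect if $\mathcal{E}_{ji}>0$ for all $j\ne i$.
\end{theorem}

\section{Concluding remarks}

We have reduced the analysis of five classifiers to the minimum, the mean and the maximum of two numbers. Since the comparison in Lemma 1 is deterministic, two further facts can be read off from it.

First, \citet{ghosh} also proposed, without a theorem, the rMDist and rMDist1 classifiers, whose features are the $r$ smallest distances to each class. If some numbers lie within $\eps$ of a constant, so do all their order statistics. Hence (\ref{eq:max}) below holds for these features with $\sqrt{Jr}$ in place of $\sqrt J$, simultaneously for all $r<\min_j n_j$. Theorems 2 and 3 therefore extend to these classifiers, even when $r$ is chosen from this range by cross-validation.

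Second, the argument gives a bound in fixed dimension. For MDist1, take $a_{ji}=E\,\delta_1(\X,\Y)$ in Lemma 1, let $v$ be the largest of the variances of $\delta_1(\X,\Y)$, and suppose that $G=\min_{j\ne i}\max\{g_{ji},g_{ij}\}>0$. By (\ref{eq:max}), an error requires $2(1+\sqrt J)\eps\ge G$. Since $E\eps^2\le\binom{n+1}{2}v$, Markov's inequality bounds the misclassification probability by $2(1+\sqrt J)^2\,n(n+1)\,v/G^2$.

\appendix
\section*{\hfill Appendix \hfill}

Given a symmetric dissimilarity $\delta$ and a symmetric $J\times J$ matrix $(a_{ji})$, define the gaps $g_{ji}=a_{ji}-a_{jj}$. Let $\eps$ be the largest value of $|\delta(\Uv,\Vv)-a_{lm}|$ over the $\binom{n+1}{2}$ pairs $\Uv,\Vv$ formed from the training observations and $\Z$, where $l$ and $m$ are the classes of $\Uv$ and $\Vv$.

\medskip
\noindent\textbf{Lemma 1:} If $\Z$ is from class $j$, then for all $\X\in\cX_j$ and $\Y\in\cX_i$ with $i\ne j$,
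\begin{align}
\big|S_1(\Y)-S_1(\X)-g_{ji}\big|&\le 2\eps,\label{eq:min}\\
S_2(\Y)-S_2(\X)&\ge \tfrac12(g_{ji}+g_{ij})-3\eps,\label{eq:mean}\\
S_3(\Y)-S_3(\X)&\ge \max\{g_{ji},g_{ij}\}-2(1+\sqrt J)\eps.\label{eq:max}
\end{align}

\noindent\textbf{Proof:} The definition of $\eps$ gives (\ref{eq:min}). An average or a minimum of numbers within $\eps$ of a constant is within $\eps$ of that constant. So $\frac12(w_i-w_j)\le\frac12(a_{ii}-a_{jj})+\eps=\frac12(g_{ji}-g_{ij})+\eps$, which together with (\ref{eq:min}) gives (\ref{eq:mean}). Likewise, $f_l(\Z)$ and $f_l(\X)$ are within $\eps$ of $a_{jl}$, and $f_l(\Y)$ is within $\eps$ of $a_{il}$. Hence $S_3(\X)\le2\sqrt J\,\eps$, while
\[
S_3(\Y)\ge\max\{f_j(\Y)-f_j(\Z),\;f_i(\Z)-f_i(\Y)\}\ge\max\{g_{ji},g_{ij}\}-2\eps .
\]
This gives (\ref{eq:max}). \hfill$\Box$

\medskip
\noindent\textbf{Lemma 2:} Put $b_{ji}=\sigma_j^2+\sigma_i^2+\nu_{ji}^2$. Then $\eps\to0$ in probability for $(\delta,a_{ji})=(\delta_2,b_{ji})$ and $(\sqrt{\delta_2},\sqrt{b_{ji}})$ under (A1)--(A3), and for $(\delta,a_{ji})=(\delta_1,\tau_{ji})$ under (A1$^\circ$)--(A3$^\circ$).

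\smallskip
\noindent\textbf{Proof:} Let $\delta=\delta_p$, and take independent $\X\sim F_j$ and $\Y\sim F_i$. By (A1) or (A1$^\circ$), the variables $W_q=|X_q-Y_q|^p$ have variances at most a constant $C$. So (A2) or (A2$^\circ$) gives
\[
\mathrm{Var}\,\delta_p(\X,\Y)\le\frac{C}{d^2}\Big(d+\sum_{r\ne s}|\mathrm{Corr}(W_r,W_s)|\Big)\to0 .
\]
Also $E\,\delta_p(\X,\Y)\to a_{ji}$. For $p=1$ this is (A3$^\circ$), and for $p=2$ it follows from (A3), since $E\|\X-\Y\|^2=\mathrm{trace}(\sigmat_j+\sigmat_i)+\|\muvec_j-\muvec_i\|^2$. Thus $E(\delta_p(\X,\Y)-a_{ji})^2\to0$. As $E\eps^2$ is at most a sum of $\binom{n+1}{2}$ such terms, it tends to $0$. The case of $\sqrt{\delta_2}$ follows from $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$. \hfill$\Box$

\medskip
By the two lemmas, \emph{a classifier based on $S_1$, $S_2$ or $S_3$ is perfect whenever, respectively, the minimum, the mean or the maximum of $g_{ji}$ and $g_{ij}$ is positive for all $j\ne i$.} Indeed, with probability tending to $1$, all $n_j$ training observations from the class of $\Z$ then score strictly below all the others, and $k\le n_j$.

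\medskip
\noindent\textbf{Proof of Theorem 1:} For $\delta_2$, the two gaps are $\nu_{ji}^2\pm(\sigma_j^2-\sigma_i^2)$.

\smallskip
\noindent(a) Their minimum is $\nu_{ji}^2-|\sigma_j^2-\sigma_i^2|$, which proves the first claim. If it is negative, order the pair so that $g_{ji}<0$, and let $\Z\sim F_j$. With probability tending to $1$, we have $2\eps<-g_{ji}$. By (\ref{eq:min}), all $n_i\ge k$ members of $\cX_i$ are then closer to $\Z$ than every member of $\cX_j$, so class $j$ gets no vote.

\smallskip
\noindent(b) Their mean is $\nu_{ji}^2>0$.

\smallskip
\noindent(c) Since $b_{ji}=\nu_{ji}^2+\frac12(b_{jj}+b_{ii})$ and the square root is strictly increasing and strictly concave,
\[
\sqrt{b_{ji}}\;\ge\;\sqrt{\tfrac12(b_{jj}+b_{ii})}\;\ge\;\tfrac12\big(\sqrt{b_{jj}}+\sqrt{b_{ii}}\big).
\]
The first inequality is strict if $\nu_{ji}^2>0$, and the second if $\sigma_j^2\ne\sigma_i^2$. So the mean gap for $\sqrt{\delta_2}$, which is the left side minus the right side, is positive. \hfill$\Box$

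\medskip
\noindent\textbf{Proof of Theorem 2:} The mean gap for $\sqrt{\delta_2}$ has just been shown to be positive, hence so is the maximum. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem 3:} The mean gap for $\delta_1$ is $\mathcal{E}_{ji}/2>0$, hence the maximum is positive. \hfill$\Box$

\end{document}
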